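# An Exact Linear Programming Criterion for Switched Systems with Long-Run Activity Bounds, with Application to Jamming Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time switched linear systems whose mode signal is known only through lower and upper bounds on the long-run fraction of time spent in each mode. Cetinkaya, Ishii, and Hayakawa gave a sufficient stability condition for such systems. It is a linear program over mode sequences of length $h$, and it requires every such sequence to have a limiting frequency. We remove this requirement and replace their program by finitely many multi-phase programs attached to chains of invariant subspaces. For every finite family of real matrices, including reducible and singular ones, the new optimal value never exceeds the earlier one. Divided by $h$, it converges to the exact worst-case Lyapunov exponent. Its negativity for some $h$ is necessary and sufficient for exponential convergence under all admissible signals. It is also necessary and sufficient for almost sure asymptotic stability under all such signals, provided that none of finitely many growth rates attached to the matrices is exactly zero. As an application, we characterize the critical jamming ratio of a networked control loop.

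## I. Introduction

A control loop that communicates over an unreliable channel switches between several linear dynamics, some of which may be unstable. When an attacker causes the losses, the operator rarely has a statistical model of the switching. A bound on the long-run fraction of time spent in each mode may be all that is known. This paper asks which systems are stable under every signal that respects such bounds.

Exact characterizations exist for other classes of signals. Arbitrary switching is governed by the joint spectral radius [4]. There are extensions to frequency bounds imposed on every window of a fixed length [5] and to sequences generated by automata [6], and there are converse Lyapunov theorems for average dwell time [7]. In these settings the constraints act uniformly in time. Long-run bounds do not, since an attacker can stay idle for a long period and then spend the accumulated budget at once. The stability results known to us for long-run bounds are sufficient conditions [1]–[3].

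The closest work is that of Cetinkaya, Ishii, and Hayakawa [1]. They cut the signal into blocks of length $h$ and maximize the average logarithmic norm of the block products by a linear program, with value $J_h$. Their main theorem gives almost sure asymptotic stability if $J_h<0$ and every block has a limiting frequency. The second hypothesis restricts the attacker, and no converse is given.

We construct a quantity $J_h^*\le J_h$, the largest value of finitely many linear programs. For arbitrary real matrices, and without assuming that any frequency converges, Theorem II.10 shows that
$$
\max_{r\ \mathrm{admissible}}\ \limsup_{t\to\infty}\frac1t\ln\|A_{r(t-1)}\cdots A_{r(0)}\|=\inf_h\frac{J_h^*}{h}=\lim_{h\to\infty}\frac{J_h^*}{h}.
$$
Thus $J_h^*<0$ for some $h$ exactly when all admissible signals give exponential convergence. The same condition characterizes almost sure asymptotic stability unless one of finitely many growth rates vanishes. An example shows that this exception is needed.

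If the matrices have no common nontrivial invariant subspace, our programs reduce to that of [1], which is therefore exact in that case. In general it is not: it can fail for every $h$ and every norm on a stable planar system. Testing the diagonal blocks of a triangular form separately is not a remedy, because that test can accept an unstable system. An exact test must record the order in which the blocks excite one another. For singular matrices it must also record whether this excitation can be repeated indefinitely.

Several ingredients come from earlier work. The block program and its reduction to mode counts are from [1]. Joining long products by short connecting words is the quasi-multiplicativity method of Feng [8] for irreducible families. Bochi and Morris [9] used Zariski closures to find connecting words that serve several invertible representations at once, and Breuillard and Sert [10] studied related convex sets of growth rates. We use a variant of the linear Zariski closure of Bell and Smertnig [11]. Constraints defined by nonvanishing matrix products are the cocyclic subshifts of Kwapisz [12]. Instability of a triangular system with stable diagonal terms goes back to Perron [13], and wait-then-jam attacks appear in [14] for systems with disturbances. Our contribution is the multi-phase program and the proof that it is exact for all matrix families.

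Section II develops the criterion, and Section III discusses its special cases and computation. Section IV treats jamming attacks, Section V gives examples, and Section VI concludes.

We write $\mathcal M=\{1,\dots,M\}$. A *word* is a finite, possibly empty, sequence $w=(w_1,\dots,w_t)$ of modes. Its length is $|w|$, and $c(w)\in\mathbb R^M$ lists how often each mode occurs in it. We put $A_w=A_{w_t}\cdots A_{w_1}$, the empty product being $I$. Juxtaposition of words denotes concatenation. An arbitrary norm on $\mathbb R^n$ is fixed, and subspaces, quotients, and linear maps carry the induced norms. We set $\ln0=-\infty$, and the maximum of an empty set of norms is $0$.

## II. Stability Analysis Under Long-Run Activity Bounds

### A. System Dynamics and Admissible Signals

Let $A_1,\dots,A_M\in\mathbb R^{n\times n}$, and consider
$$
x(t+1)=A_{r(t)}x(t),\qquad x(0)=x_0. \tag{1}
$$
The mode signal $r$, including its initial value, is a stochastic process in $\mathcal M$ and may be deterministic. We fix bounds $0\le\underline\rho_s\le\overline\rho_s\le1$ with $\sum_s\underline\rho_s\le1\le\sum_s\overline\rho_s$. These inequalities ensure that the following assumption from [1] can be met.

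**Assumption II.1.** Almost surely, the prefixes $r[t]=(r(0),\dots,r(t-1))$ satisfy
$$
\underline\rho_s\le\liminf_{t\to\infty}\frac{c_s(r[t])}{t}\le\limsup_{t\to\infty}\frac{c_s(r[t])}{t}\le\overline\rho_s,\qquad s\in\mathcal M. \tag{2}
$$

**Definition II.2.** System (1) is *almost surely asymptotically stable* if both of the following hold. First, $x(t)\to0$ almost surely for every $x_0$. Second, for all $\epsilon,\bar p>0$ we have $\mathbb P[\sup_t\|x(t)\|>\epsilon]<\bar p$ whenever $\|x_0\|$ is sufficiently small.

For $\zeta\in\mathbb R^M_{\ge0}$, put $|\zeta|=\sum_s\zeta_s$ and
$$
D(\zeta)=\max_{s\in\mathcal M}\max\{0,\ \zeta_s-\overline\rho_s|\zeta|,\ \underline\rho_s|\zeta|-\zeta_s\}.
$$
This function measures the violation of the bounds. It is subadditive, positively homogeneous, and $1$-Lipschitz for the $\ell_1$ norm. We abbreviate $D(c(w))$ to $D(w)$.

A deterministic signal is *$\delta$-admissible* if $\limsup_tD(r[t])/t\le\delta$. It is *admissible* if it is $0$-admissible, which is equivalent to (2). Adding or deleting a finite prefix preserves admissibility. Define
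$$
\lambda(r)=\limsup_{t\to\infty}\frac1t\ln\|A_{r[t]}\|,\qquad
\Lambda_\delta=\sup_{r\ \delta\text{-admissible}}\lambda(r),\qquad \Lambda=\Lambda_0 .
$$
All trajectories under $r$ converge exponentially exactly when $\lambda(r)<0$.

In this notation, the program of [1] is
$$
J_h=\max\Big\{\sum_{q\in\mathcal M^h}\gamma_q\rho_q:\ \rho_q\ge0,\ \sum_q\rho_q=1,\ D\Big(\sum_q\rho_qc(q)\Big)=0\Big\}. \tag{3}
$$
Here $\gamma_q=\ln\|A_q\|$ if $A_q\ne0$, and $\gamma_q=\ln\varepsilon$ otherwise, for a chosen $\varepsilon\in(0,1)$.

### B. Chains of Invariant Subspaces

We now attach a finite set of chains to the matrices. The construction depends neither on $h$ nor on the bounds.

Let $\mathcal B$ be a matrix algebra containing $I$, and let $L\neq\{0\}$ be a $\mathcal B$-invariant subspace. Write $L'$ for the sum of the proper invariant subspaces of $L$. We call $L$ *local* if $L'\ne L$. In that case $\mathcal Bx=L$ for every $x\in L\setminus L'$. By induction on dimension, every nonzero invariant subspace is a finite sum of local ones. In such decompositions we leave a local subspace undivided. Let $\mathcal A$ be the algebra spanned by all $A_w$.

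A singular matrix can permanently erase a component of the state. To detect this we use a *monitor*, which is a family $C_1,\dots,C_M$ of linear maps on a nonzero finite-dimensional real space $U$. The products $C_w$ are defined like $A_w$. The letter $u$, with any indices, always denotes a nonzero vector of $U$.

A *box* is a product $G\times H$ of linear subspaces $G\subseteq\operatorname{End}(U)$ and $H\subseteq\mathbb R^{n\times n}$. Finite unions of subspaces are algebraic sets, so they satisfy the descending chain condition by Hilbert's basis theorem. Finite unions of boxes are also closed under finite intersections. Hence there is a smallest finite union of boxes
$$
\mathcal Z=\bigcup_bG_b\times H_b
$$
containing all pairs $(C_w,A_w)$. We list it so that no box contains another, and define
$$
\mathcal H(u,u')=\sum_{b:\ u'\in G_bu}H_b. \tag{4}
$$
Only finitely many subspaces occur in (4). The *trivial monitor* has $U=\mathbb R$ and $C_s=1$, and it gives $\mathcal H(u,u')=\mathcal A$. It is the only monitor needed for invertible or irreducible families.

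The next lemma says that elements of $\mathcal H$ can be imitated by short words without erasing the monitored vector. Its proof is in the Appendix.

**Lemma II.3.**

(a) If $C_wu\ne0$, then $A_w\in\mathcal H(u,C_wu)$. Moreover, $\mathcal H(u',u'')\mathcal H(u,u')\subseteq\mathcal H(u,u'')$. In particular, $\mathcal H(u,u)$ is an algebra containing $I$.

(b) There are a finite set $\mathcal W$ of words and a constant $\kappa_1\ge1$ with the following property. If $T\in\mathcal H(u,u')$ and $F\in\operatorname{End}(U)$ satisfies $Fu'\ne0$, then
$$
T=\sum_{d\in\mathcal W:\ FC_du\ne0}a_dA_d\quad\text{for some real } a_d \text{ with }\sum_d|a_d|\le\kappa_1\|T\|.
$$

A *bundle* $Y$ assigns a subspace $Y(u)\subseteq\mathbb R^n$ to each $u$, takes finitely many values, and satisfies $\mathcal H(u,u')Y(u)\subseteq Y(u')$. Bundles are ordered by pointwise inclusion. For the trivial monitor, a bundle is just a common invariant subspace. The *gain* of a word on $Y$ is
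$$
\phi_Y(w)=\max\{\|A_w|_{Y(u)}\|:\ C_wu\ne0\}.
$$
The smallest bundle with $x\in Y(u)$ is given by $Y_{u,x}(u')=\mathcal H(u,u')x$.

A *node* is a pair $v=(u_v,L_v)$ in which $L_v$ is local for $\mathcal H(u_v,u_v)$. Let $Y_v=Y_{u_v,x}$ with $x\in L_v\setminus L_v'$. This is the smallest bundle whose value at $u_v$ contains $L_v$, so it does not depend on $x$. Put
$$
Y_v'(u)=\{x\in Y_v(u):\mathcal H(u,u_v)x\subseteq L_v'\},\qquad Q_v(u)=Y_v(u)/Y_v'(u).
$$
By Lemma II.3(a), $Y_v'$ is a bundle, $Y_v(u_v)=L_v$, and $Y_v'(u_v)=L_v'$. Each $T\in\mathcal H(u,u')$ therefore induces a map $Q_v(u)\to Q_v(u')$.

**Lemma II.4.**

(a) There is no infinite strictly decreasing sequence of bundles of the form $Y_{u,x}$.

(b) For each node $v$ there is $\kappa_2\ge1$ with the following property. For all $u,u'$ and all unit vectors $\xi\in Q_v(u)$ and $\xi'\in Q_v(u')$, some $T\in\mathcal H(u,u')$ satisfies $T\xi=\xi'$ and $\|T\|\le\kappa_2$.

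*Proof.* (a) Consider the set of pairs $(u',x')$ with $x'\in Y_{u,x}(u')$, together with $\{0\}\times\mathbb R^n$. It is the union of $\{0\}\times\mathbb R^n$ and the finitely many subspaces
$$
\Big(\bigcap_{b\in\mathcal E}G_bu\Big)\times\Big(\sum_{b\in\mathcal E}H_bx\Big),
$$
where $\mathcal E$ runs over the sets of box indices. The descending chain condition applies to these unions.

(b) Let $x\in Y_v(u)\setminus Y_v'(u)$ represent $\xi$. Some $S\in\mathcal H(u,u_v)$ has $Sx\in L_v\setminus L_v'$. Hence
$$
\mathcal H(u,u')x\supseteq\mathcal H(u_v,u')Sx=Y_v(u').
$$
So $T\mapsto T\xi$ maps $\mathcal H(u,u')$ onto $Q_v(u')$. This linear surjection depends continuously on $\xi$. By compactness of the unit sphere, it has right inverses bounded uniformly in $\xi$. Only finitely many tuples $(\mathcal H(u,u'),Y_v(u),Y_v'(u),Y_v(u'),Y_v'(u'))$ occur, so the bound is also uniform in $u$ and $u'$. $\square$

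A *cover* of a bundle $Y$ is a finite set of nodes obtained as follows. For each nonzero value $W$ of $Y$, select a maximal linearly independent subset of $\{u:Y(u)=W\}$. For each selected $u$, write $W$ as a sum of local $\mathcal H(u,u)$-invariant subspaces $L$, and include the nodes $(u,L)$.

If $Y(u)=W$ and $C_wu\ne0$, then $C_w$ is nonzero on one of the vectors selected for $W$. Therefore
$$
\phi_Y(w)\le\mathrm{const}\cdot\max_{v\text{ in the cover}}\phi_{Y_v}(w), \tag{5}
$$
with a constant independent of $w$. Also, $Y_v\subseteq Y$ for each node of the cover.

The chains are built in three steps. All choices are arbitrary and are fixed once made.

1. Write $\mathbb R^n$ as a sum of local $\mathcal A$-invariant subspaces $N$. Decompose each nonzero $N'$ in the same way, and continue. Let $\mathcal N$ be the finite collection of all local subspaces obtained.

2. For each $N\in\mathcal N$, choose a monitor and a pair $(u_N,x_N)$.
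   - If $N'=\{0\}$, or if every $A_s$ is invertible on $N/N'$, take the trivial monitor, $u_N=1$, and any $x_N\in N\setminus N'$.
   - Otherwise take $U=N/N'$, with $C_s$ induced by $A_s$. Write $\bar x$ for the class of $x$. Using Lemma II.4(a), choose $x_N\in N\setminus N'$ so that $Y_{\bar x_N,x_N}$ is minimal among the bundles $Y_{\bar x,x}$ with $x\in N\setminus N'$. Put $u_N=\bar x_N$.

3. For each $N$, form a forest. Its roots are a cover of $Y_{u_N,x_N}$, and the children of a node $v$ are a cover of $Y_v'$. A *chain* of $N$ is a path $\pi=(v_1,\dots,v_p)$ from a root to a leaf.

**Lemma II.5.** The forests are finite. For every $N\in\mathcal N$ and every word $w$, the following hold.

(a) If $C_wu_N=0$, then $A_wx_N\in N'$.

(b) If $C_wu_N\ne0$ and $A_wx_N\ne0$, then $x_N\in\mathcal H(C_wu_N,u_N)A_wx_N$.

*Proof.* A child $\tilde v$ of $v$ satisfies $Y_{\tilde v}\subseteq Y_v'\subsetneq Y_v$. Lemma II.4(a) excludes infinite paths, so the forests are finite by König's lemma.

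Let $x=A_wx_N$. In the first case of Step 2, (a) is vacuous. Under the hypothesis of (b) we have $x\notin N'$, so $\mathcal Ax=N$ contains $x_N$.

In the second case $\bar x=C_wu_N$, which gives (a). If $\bar x\ne0$, then $x\in Y_{u_N,x_N}(\bar x)$ by Lemma II.3(a), and so $Y_{\bar x,x}\subseteq Y_{u_N,x_N}$. Minimality forces equality. Evaluating at $u_N$ gives (b). $\square$

From now on, "node" means a node of these forests. We take $\kappa_1$ and $\kappa_2$ common to all their monitors and nodes. Let $\ell$ bound the lengths of the words in all the sets $\mathcal W$, and put $\omega=\ln\max\{1,\|A_1\|,\dots,\|A_M\|\}$.

### C. Multi-Phase Linear Programs

For a node $v$ and a word $q$, define
$$
\gamma_q^v=\ln\max\big\{\|A_q:Q_v(u)\to Q_v(C_qu)\|:\ C_qu\ne0\big\}. \tag{6}
$$
The maximum involves only finitely many distinct maps. We have $\gamma_q^v\le\ln\|A_q\|\le\omega|q|$ and $\gamma^v_{qq'}\le\gamma_q^v+\gamma_{q'}^v$. By Fekete's lemma, the growth rate
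$$
\alpha_v=\lim_{h\to\infty}\frac1h\max_{q\in\mathcal M^h}\gamma_q^v\in[-\infty,\omega]
$$
exists. We call $v$ *neutral* if $\alpha_v=0$.

Let $\pi=(v_1,\dots,v_p)$ be a chain. We introduce variables $\rho_{j,q}\ge0$ for $1\le j\le p$ and $q\in\mathcal M^h$, with $\rho_{j,q}$ fixed at zero whenever $\gamma_q^{v_j}=-\infty$. Put
$$
\zeta_l(\rho)=\frac1h\sum_{j\le l}\sum_{q}\rho_{j,q}\,c(q),
$$
and consider the linear program
$$
\begin{aligned}
\text{maximize}\quad&\sum_{j,q}\gamma_q^{v_j}\rho_{j,q}\\
\text{subject to}\quad&\sum_{j,q}\rho_{j,q}=1,\\
&\underline\rho_s|\zeta_l(\rho)|\le\zeta_l(\rho)_s\le\overline\rho_s|\zeta_l(\rho)|,\qquad s\in\mathcal M,\ 1\le l\le p .
\end{aligned} \tag{7}
$$
Let $J_h^\pi$ be its value, with $J_h^\pi=-\infty$ if it is infeasible. Define
$$
J_h^*=\max_\pi J_h^\pi,
$$
where $\pi$ runs over the chains of all $N\in\mathcal N$.

The variable $\rho_{j,q}$ is the fraction of blocks that equal $q$ and occur in the $j$th phase, during which node $v_j$ carries the growth. The bounds apply to the cumulative counts at the end of each phase. A phase may thus use budget saved earlier, but it may not borrow from later phases.

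We call $\rho$ *$\delta$-feasible* if it satisfies (7) with the last line relaxed to $D(\zeta_l(\rho))\le\delta|\zeta_l(\rho)|$ for all $l$.

**Lemma II.6.** Every admissible signal satisfies $\lambda(r)\le J_h^*/h$ for every $h$.

*Proof.* We first estimate the gain on a node $v$. Let $w=q^1\cdots q^k$ with $q^i\in\mathcal M^h$, and put $\sigma_i=\gamma^v_{q^1}+\dots+\gamma^v_{q^i}$, with $\sigma_0=0$. Suppose that $C_wu_0\ne0$, let $u_i=C_{q^1\cdots q^i}u_0$, and take a unit vector $x\in Y_v(u_0)$.

Let $z_0$ have least norm in $x+Y_v'(u_0)$. For $i\ge1$, let $z_i$ have least norm in $A_{q^i}z_{i-1}+Y_v'(u_i)$. By (6), $\|z_i\|\le e^{\sigma_i}$. The remainders $y_0=x-z_0$ and $y_i=A_{q^i}z_{i-1}-z_i$ lie in $Y_v'(u_0)$ and $Y_v'(u_i)$, respectively. They satisfy $\|y_0\|\le2$ and $\|y_i\|\le2e^{\omega h+\sigma_{i-1}}$. Since
$$
A_wx=z_k+\sum_{i=0}^kA_{q^{i+1}\cdots q^k}\,y_i,
$$
we obtain
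$$
\phi_{Y_v}(w)\le e^{\sigma_k}+2\phi_{Y_v'}(w)+2e^{\omega h}\sum_{i=1}^ke^{\sigma_{i-1}}\phi_{Y_v'}(q^{i+1}\cdots q^k).
$$
Apply (5) to $Y_v'$ and induct from the leaves, where $Y_v'=0$. Applying (5) once more at the roots gives
$$
\phi_{Y_{u_N,x_N}}(q^1\cdots q^k)\le P(k)\max\exp\Big(\sum_{j=1}^p\sum_{i\in\mathcal I_j}\gamma^{v_j}_{q^i}\Big), \tag{8}
$$
where the polynomial $P$ does not depend on the blocks. The maximum is over the chains of $N$ and over disjoint, possibly empty, intervals $\mathcal I_1,\dots,\mathcal I_p$ of $\{1,\dots,k\}$. These intervals occur in the listed order and omit at most $p-1$ indices.

We now show, by induction on $\dim N$, that
$$
\limsup_{t\to\infty}\frac1t\ln\|A_{r[t]}x\|\le\frac{J_h^*}{h} \tag{9}
$$
for all $N\in\mathcal N$, all $x\in N$, and all admissible $r$. This suffices because the members of $\mathcal N$ span $\mathbb R^n$. Each $x\in N$ is a linear combination of vectors $A_wx_N$, and the signals $wr$ are admissible. We may therefore take $x=x_N$.

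If $C_{r[t]}u_N=0$ for some $t$, then the state enters $N'$ by Lemma II.5(a). The space $N'$ is zero or a sum of smaller members of $\mathcal N$, so the induction hypothesis gives (9).

Otherwise, write $r=q^1q^2\cdots$. Then $\|A_{r[kh]}x_N\|/\|x_N\|$ is bounded by the right side of (8). Put $\theta=\limsup_kk^{-1}\ln\|A_{r[kh]}x_N\|$. The state grows by at most the factor $e^{\omega h}$ within a block, so it is enough to prove $\theta\le J_h^*$. We may assume $\theta>-\infty$.

Choose a subsequence of $k$ that realizes $\theta$, along which the maximizing chain $\pi$ in (8) is constant and the maximizing intervals have limits
$$
\rho_{j,q}=\lim\frac1k\#\{i\in\mathcal I_j:q^i=q\}.
$$
No coefficient equal to $-\infty$ is used, and $\sum_{j,q}\rho_{j,q}=1$. Each union $\mathcal I_1\cup\dots\cup\mathcal I_l$ differs from an initial segment in at most $p-1$ indices. Hence
$$
D\Big(\sum_{j\le l}\sum_{i\in\mathcal I_j}c(q^i)\Big)\le\max_{t\le kh}D(r[t])+ph=o(k).
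$$
It follows that $D(\zeta_l(\rho))=0$ for all $l$, so $\rho$ is feasible. Now (8) gives $\theta\le J_h^\pi\le J_h^*$. $\square$

### D. Construction of Worst-Case Signals

For the converse we turn feasible points into words. Concatenating blocks of large gain is not enough, since their effects can cancel or erase the state. We first build an exact identity from the matrices in $\mathcal H$, and then replace those matrices by short words.

**Lemma II.7.** There is a constant $\kappa_0$, independent of $h$ and of the bounds, with the following property. Let $\pi$ be a chain of $N$, and let $\rho$ be $\delta$-feasible with objective value $J$. Then there is $\beta\ge0$ such that, for every pair $(u,x)$ with $x_N\in\mathcal H(u,u_N)x$, there are arbitrarily long words $w$ satisfying
$$
C_wu\ne0,\qquad \ln\|A_wx\|\ge\frac{J-\kappa_0}{h}|w|, \tag{10}
$$
$$
D(w')\le\Big(\delta+\frac{\kappa_0}h\Big)|w'|+\beta\quad\text{for every prefix }w'\text{ of }w. \tag{11}
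$$

*Proof.* Approximate $\rho$ by a rational point $\hat\rho_{j,q}=m_{j,q}/m$ with the same support, where the $m_{j,q}$ are integers with sum $m$. We choose it to be $(\delta+1/h)$-feasible and to have objective value at least $J-1$.

*Step 1: one matrix for each phase.* Let $v=v_j$, and fix a unit vector $\xi\in Q_v(u_v)=L_v/L_v'$. For each $q$ with $m_{j,q}>0$, choose $u'$ and a unit vector of $Q_v(u')$ that attain (6). Lemma II.4(b) gives $S_{j,q}\in\mathcal H(u_v,u')$ and $S'_{j,q}\in\mathcal H(C_qu',u_v)$, both of norm at most $\kappa_2$, such that
$$
S'_{j,q}A_qS_{j,q}\,\xi=e^{\gamma_q^v}\xi .
$$
Let $R_j\in\mathcal H(u_v,u_v)$ be a product containing $m_{j,q}$ copies of $S'_{j,q}A_qS_{j,q}$ for each $q$. Let $f^j$ be the concatenation of the corresponding blocks, in the order in which they act. An empty phase has $R_j=I$ and an empty word $f^j$.

On $L_v/L_v'$, the matrix $R_j$ has the eigenvalue $\mu_j=\exp(\sum_qm_{j,q}\gamma_q^v)>0$. The algebraic multiplicity of $\mu_j$ is therefore larger on $L_v$ than on $L_v'$. So the generalized eigenspace $E_j$ of $R_j|_{L_v}$ for $\mu_j$ contains a vector $z_j\notin L_v'$. On $E_j$, the matrix $R_j$ is $\mu_jI$ plus a nilpotent map. Consequently the vectors $z_{j,k}=(R_j|_{E_j})^{-k}z_j$ satisfy
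$$
\|z_{j,k}\|=O(k^n\mu_j^{-k}).
$$
In this proof, implied constants may depend on everything except $k$.

*Step 2: joining the phases.* Put $z_0=x$ and $u_{v_0}=u$. We claim that
$$
\mathcal H(u_{v_{j-1}},u_{v_j})z_{j-1}\supseteq L_{v_j},\qquad 1\le j\le p .
$$
For $j=1$, the left side contains $Y_{u_N,x_N}(u_{v_1})$ by the hypothesis on $(u,x)$. For $j\ge2$, it equals $Y_{v_{j-1}}(u_{v_j})$. In both cases the claim follows from the construction of the forest.

Using a fixed linear right inverse, choose $X_{j,k}\in\mathcal H(u_{v_{j-1}},u_{v_j})$ with $X_{j,k}z_{j-1}=z_{j,k}$ and $\|X_{j,k}\|=O(k^n\mu_j^{-k})$. Then, for every $k$,
$$
R_p^kX_{p,k}\cdots R_1^kX_{1,k}\,x=z_p\ne0. \tag{12}
$$

*Step 3: replacement by words.* Expand the product in (12) as $A_{q^\nu}T_\nu\cdots A_{q^1}T_1$, with $\nu=2km+p$. Each $T_i$ is one of the matrices $S_{j,q}$, $S'_{j,q}$, $X_{j,k}$. The word $q^i$ is the block $q$ in the first case and is empty otherwise. By construction, there are nonzero vectors $u_0=u$, $u_i'$, and $u_i=C_{q^i}u_i'$ with $T_i\in\mathcal H(u_{i-1},u_i')$. Put $y_0=x$ and $y_i=A_{q^i}T_iy_{i-1}$.

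By backward induction we find words $w^{(i)}$ such that
$$
C_{w^{(i)}}u_i\ne0,\qquad\|A_{w^{(i)}}y_i\|\ge\|z_p\|\prod_{i'>i}(\kappa_1\|T_{i'}\|)^{-1}. \tag{13}
$$
The empty word works for $i=\nu$. Given $w^{(i)}$, apply Lemma II.3(b) to $T_i$ with $F=C_{w^{(i)}}C_{q^i}$. By the triangle inequality, some $d\in\mathcal W$ with $FC_du_{i-1}\ne0$ satisfies
$$
\|A_{w^{(i)}}A_{q^i}A_d\,y_{i-1}\|\ge\frac{\|A_{w^{(i)}}y_i\|}{\kappa_1\|T_i\|}.
$$
So $w^{(i-1)}=d\,q^iw^{(i)}$ satisfies (13). We call the inserted words $d$ *connectors*.

Let $w=w^{(0)}$ and $\kappa_3=2+2\ln(\kappa_1\kappa_2)$. Then $C_wu\ne0$. Since $\sum_j\ln\mu_j\ge m(J-1)$, for large $k$ we have
$$
\ln\|A_wx\|\ge k\sum_j\ln\mu_j-2km\ln(\kappa_1\kappa_2)-O(\ln k)\ge km(J-\kappa_3).
$$
For large $k$ we also have $kmh\le|w|\le km(h+3\ell)$. Together with $J\le\omega h$, this gives
$$
\Big(\frac{|w|}h-km\Big)(J-\kappa_3)\le3\ell\omega\,km\le3\ell\omega\frac{|w|}h .
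$$
Thus (10) holds whenever $\kappa_0\ge\kappa_3+3\ell\omega$.

*Step 4: prefixes.* Deleting the connectors from $w$ leaves $\tilde w=(f^1)^k\cdots(f^p)^k$. For $0\le i\le k$, the count vector of $(f^1)^k\cdots(f^{l-1})^k(f^l)^i$ is a convex combination of $kmh\,\zeta_{l-1}(\hat\rho)$ and $kmh\,\zeta_l(\hat\rho)$, where $\zeta_0=0$. Its violation $D$ is therefore at most $\delta+1/h$ times its length. Every prefix of $\tilde w$ extends such a word by at most $mh$ letters.

A prefix $w'$ of $w$ contains at most $\ell(2|w'|/h+2+p)$ connector letters. The Lipschitz property of $D$ now gives
$$
D(w')\le\Big(\delta+\frac{2\ell+1}h\Big)|w'|+mh+\ell(p+2).
$$
We take $\kappa_0=\kappa_3+3\ell\omega+2\ell+1$ and $\beta=mh+\ell(p+2)$. Neither depends on $(u,x)$. $\square$

The condition $C_wu\ne0$ allows us to repeat this construction. Put $\kappa=\kappa_0+1$.

**Lemma II.8.** Fix a chain $\pi$ of $N$. Suppose that, for each $i\ge1$, its program with block length $h_i$ has a $\delta_i$-feasible point of objective value $J_{(i)}$. Then there are a deterministic signal $r$ and strictly increasing times $t_i\ge h_i$ such that
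$$
\ln\|A_{r[t_i]}x_N\|\ge\frac{J_{(i)}-\kappa}{h_i}\,t_i,\qquad
\limsup_{t\to\infty}\frac{D(r[t])}t\le\limsup_{i\to\infty}\Big(\delta_i+\frac\kappa{h_i}\Big). \tag{14}
$$

*Proof.* Let $\beta_i$ be the constant of Lemma II.7 for the $i$th point. We construct $r=w^1w^2\cdots$, with $t_0=0$ and $t_i=|w^1\cdots w^i|$.

Suppose that $u=C_{r[t_{i-1}]}u_N$ and $x=A_{r[t_{i-1}]}x_N$ are nonzero, as they are for $i=1$. By Lemma II.5(b), Lemma II.7 applies to $(u,x)$. Choose $w^i$ from that lemma, so long that
$$
t_i>\max\{h_i,\ |J_{(i)}-\kappa_0|\,t_{i-1},\ i(t_{i-1}+\beta_i+\beta_{i+1})\}.
$$
By (10), both vectors remain nonzero and the first inequality in (14) holds.

Put $\delta_i'=\delta_i+\kappa/h_i$. For $t_i\le t\le t_{i+1}$, subadditivity and (11) give
$$
D(r[t])\le t_{i-1}+\delta_i'(t_i-t_{i-1})+\beta_i+\delta_{i+1}'(t-t_i)+\beta_{i+1}
\le\Big(\max\{\delta_i',\delta_{i+1}'\}+\frac1i\Big)t .
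$$
This proves the second inequality. $\square$

The last lemma handles the borderline case $\Lambda=0$.

**Lemma II.9.** Suppose that no node is neutral. There are $\alpha,\tau>0$ and $h_0$, independent of the bounds, with the following property. If $h\ge h_0$, $J_h^\pi\ge0$, and $0<\epsilon\le1$, then the program of $\pi$ has an $(\epsilon/\tau)$-feasible point of objective value at least $\epsilon\alpha h$.

*Proof.* Choose $0<\alpha<\min_v|\alpha_v|$, and put $\tau=\alpha/(\alpha+\omega)$. For all large $h$, a node with $\alpha_v<0$ has $\gamma_q^v\le-\alpha h$ for every $q\in\mathcal M^h$. A node with $\alpha_v>0$ has $\gamma_q^v\ge\alpha h$ for some $q\in\mathcal M^h$.

Let $\rho$ be optimal. Since its value is nonnegative, $\pi$ contains a node with positive growth rate. Let $v_j$ be the last such node. Then
$$
0\le J_h^\pi\le\omega h|\zeta_j(\rho)|-\alpha h(1-|\zeta_j(\rho)|),
$$
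so $|\zeta_j(\rho)|\ge\tau$.

Form $\tilde\rho$ from $(1-\epsilon)\rho$ by adding mass $\epsilon$ at a pair $(j,q)$ with $\gamma_q^{v_j}\ge\alpha h$. Its objective value is at least $\epsilon\alpha h$. For $l<j$ we have $D(\zeta_l(\tilde\rho))=0$. For $l\ge j$ we have $D(\zeta_l(\tilde\rho))\le\epsilon$ and $|\zeta_l(\tilde\rho)|\ge\tau$. $\square$

### E. Stability Criterion

We can now prove the main result.

**Theorem II.10.** Let $A_1,\dots,A_M$ be arbitrary real $n\times n$ matrices.

1. For every $h$,
$$
\Lambda\le\frac{J_h^*}h\le\frac{J_h}h\qquad\text{and}\qquad\frac{J_h^*}h\le\Lambda_{\kappa/h}+\frac\kappa h,
$$
where $\kappa$ depends neither on $h$ nor on the bounds.

2. We have $\lim_{h\to\infty}J_h^*/h=\Lambda$ in $[-\infty,\infty)$. Some admissible signal satisfies $\lambda(r)=\Lambda$.

3. Consider the following statements.

   (a) $J_h^*<0$ for some $h$.

   (b) For every mode signal satisfying Assumption II.1, $\lambda(r)<0$ almost surely.

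   (c) For every mode signal satisfying Assumption II.1, system (1) is almost surely asymptotically stable.

   Statements (a) and (b) are equivalent, and they imply (c). If no node is neutral, all three are equivalent.

*Proof.* 1) Lemma II.6 gives $\Lambda\le J_h^*/h$. If $(\rho_{j,q})$ is feasible for (7), then $\rho_q=\sum_j\rho_{j,q}$ is feasible for (3). Since $\gamma_q^v\le\gamma_q$, we get $J_h^*\le J_h$. The last inequality is trivial if $J_h^*=-\infty$. Otherwise it follows from Lemma II.8, with the same optimal point for every $i$.

2) If $\limsup_hJ_h^*/h=-\infty$, the claim follows from part 1. Otherwise choose $h_i\to\infty$ realizing this upper limit. There are finitely many chains, so we may assume that one chain is optimal for all $h_i$. Lemma II.8 with $\delta_i=0$ gives an admissible signal satisfying
$$
\limsup_hJ_h^*/h\le\lambda(r)\le\Lambda\le\inf_hJ_h^*/h .
$$

3) Under Assumption II.1 almost every sample path is admissible, so (a) implies (b) by part 1. Applying (b) to the deterministic signal of part 2 gives $\Lambda<0$. Hence $J_h^*<0$ for all large $h$, which gives (a).

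Under (b), $A_{r[t]}\to0$ almost surely. So $x(t)\to0$, and the random variable $R=\sup_t\|A_{r[t]}\|$ is almost surely finite. Given $\epsilon,\bar p>0$, choose $R_0>0$ with $\mathbb P[R>R_0]<\bar p$. The second requirement of Definition II.2 then holds for $\|x_0\|<\epsilon/R_0$. This proves (c).

Finally, suppose that no node is neutral and that (a) fails. Some chain has $J^\pi_{h_i}\ge0$ along a sequence $h_i\to\infty$ with $h_i\ge h_0$. Apply Lemma II.9 with $\epsilon=h_i^{-1/2}$, and then Lemma II.8. The resulting signal is admissible, and
$$
\ln\|A_{r[t_i]}x_N\|\ge(\alpha\sqrt{h_i}-\kappa)\frac{t_i}{h_i}\to\infty .
$$
The trajectory from $x_N$ is unbounded, so (c) fails. $\square$

Since $J_h^*\le J_h$, Theorem II.10 contains the main theorem of [1], for the same block length and norm, and shows that its hypothesis on limiting frequencies can be dropped.

Neutral nodes are exceptional. Multiplying all matrices by $\theta>0$ leaves the forests unchanged and adds $\ln\theta$ to every $\alpha_v$. Only finitely many values of $\theta$ therefore produce a neutral node.

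## III. Stability Tests by Linear Programming

This section identifies the cases in which (7) simplifies and then discusses its size.

### A. Irreducible and Invertible Families

A family is *irreducible* if its only common invariant subspaces are $\{0\}$ and the whole space. Its *joint spectral radius* is $\lim_h\max_{q\in\mathcal M^h}\|A_q\|^{1/h}$.

**Corollary III.1.** Let the family be irreducible. Then statement (b) of Theorem II.10 holds if and only if $J_h<0$ for some $h$ and some $\varepsilon\in(0,1)$. If the joint spectral radius differs from $1$, the same is true of statement (c).

*Proof.* Here $\mathcal N=\{\mathbb R^n\}$, the monitor is trivial, and there is a single node $v$. It has $\gamma_q^v=\ln\|A_q\|$, so $e^{\alpha_v}$ is the joint spectral radius. Program (7) is the restriction of (3) to the face on which $\rho_q=0$ whenever $A_q=0$. At each vertex outside this face, the objective of (3) tends to $-\infty$ as $\varepsilon\downarrow0$. There are finitely many vertices, so $J_h\to J_h^*$ as $\varepsilon\downarrow0$. The claims now follow from Theorem II.10. $\square$

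If all $A_s$ are invertible, every monitor is again trivial. A chain is then a nested sequence
$$
L_1\supset L_1'\supseteq L_2\supset L_2'\supseteq\cdots
$$
with at most $n$ local invariant subspaces $L_j$. The coefficient $\gamma_q^{v_j}$ is the logarithm of the norm of $A_q$ on $L_j/L_j'$.

Any family can be put in block triangular form with irreducible diagonal blocks. By the Jordan–Hölder theorem, the family induced on $L_j/L_j'$ is similar to one of these blocks. For invertible matrices, (a), (b), and (c) are therefore equivalent whenever no diagonal block has joint spectral radius $1$.

### B. Signals with Convergent Frequencies

The limit hypothesis of [1] implies that $c(r[t])/t$ converges. The next result gives the exact worst case under this convergence. Let $\Lambda^{(1)},\dots,\Lambda^{(g)}$ be the values of $\Lambda$ for the irreducible diagonal blocks.

**Proposition III.2.** For arbitrary matrices, the largest value of $\lambda(r)$ over admissible signals for which $c(r[t])/t$ converges is $\max_i\Lambda^{(i)}$.

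*Proof.* Suppose that $r$ is admissible and $c(r[t])/t\to\bar\zeta$. Then $r$ is also admissible for the degenerate bounds $\underline\rho=\overline\rho=\bar\zeta$. Lemma II.6 does not use Lemma II.5(b), so it remains valid when the trivial monitor is chosen for every $N$. We apply it in this form, with the degenerate bounds.

The constraints now read $\zeta_l=|\zeta_l|\bar\zeta$. Each phase of positive mass, once normalized, has mode frequencies $\bar\zeta$. It is thus feasible, under the original bounds, for the one-phase program of the irreducible family on $L_j/L_j'$. So $h\lambda(r)$ is at most the largest value of these one-phase programs. Dividing by $h$ and applying Theorem II.10 to each quotient gives $\lambda(r)\le\max_i\Lambda^{(i)}$.

Conversely, fix a block with $\Lambda^{(i)}>-\infty$. Take optimal points of its one-phase programs along a sequence $h_k\to\infty$ for which $\zeta_1$ converges to some $\bar\zeta$. This limit satisfies the original bounds. The points are $\delta_k$-feasible for the degenerate bounds $\bar\zeta$, with $\delta_k\to0$. Lemma II.8 gives a signal whose frequencies converge to $\bar\zeta$ and whose exponent on this block is at least $\Lambda^{(i)}$. The exponent of the full product is no smaller. $\square$

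### C. Size and Computation

The constraints of (7) depend on $q$ only through $c(q)$. Following [1], we may keep one word of largest coefficient for each phase and each count vector. This preserves the optimal value and leaves at most $p\binom{h+M-1}{M-1}$ variables. There are $2pM+1$ constraints besides nonnegativity, and the number of programs does not depend on $h$.

For rational matrices, the forests can be computed in principle. The smallest finite union of subspaces containing a finitely generated matrix semigroup over a number field is computable [11, Corollary 4]. We apply this to $I$ and the matrices $\operatorname{diag}(C_s,A_s)$. Replacing each resulting subspace by the product of its two projections gives $\mathcal Z$. The remaining choices are specified by first-order conditions over the real algebraic numbers. We do not claim that this preprocessing is efficient. As in [1], direct evaluation of the coefficients involves $M^h$ products.

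## IV. Application to Networked Control Under Jamming

Consider the delay-free loop of [1], in which the input is set to zero when a packet exchange fails:
$$
x(t+1)=Ax(t)+(1-l(t))BKx(t).
$$
Here $l(t)=1$ marks a failure and $l(t)=0$ a success. An *attack of ratio $\eta\in[0,1]$* is any process with $\limsup_kk^{-1}\sum_{t<k}l(t)\le\eta$ almost surely.

This is system (1) with $A_1=A+BK$ and $A_2=A$. The bounds are $[1-\eta,1]$ for mode 1 and $[0,\eta]$ for mode 2. We write $\Lambda(\eta)$ and $J_h^*(\eta)$ to show the dependence on $\eta$. The ratio certified at block length $h$ is
$$
\eta_h=\sup\big(\{0\}\cup\{\eta:J_h^*(\eta)<0\}\big).
$$

**Proposition IV.1.** Suppose that $A+BK$ is Schur and $A$ is not. There is $\eta^*\in(0,1]$ such that the state converges exponentially, almost surely, under every attack of ratio $\eta$ if and only if $\eta<\eta^*$. Moreover, $\eta_h\le\eta^*$ and $\eta_h\to\eta^*$.

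If no node is neutral, then $\eta<\eta^*$ is also equivalent to almost sure asymptotic stability under every attack of ratio $\eta$, and $\eta^*-\eta_h=O(1/h)$.

*Proof.* The function $J_h^*(\eta)$ is nondecreasing. It is upper semicontinuous, because feasible points lie in a compact set and the constraints are closed jointly in $(\rho,\eta)$. For large $h$ we have $J_h^*(0)\le\ln\|A_1^h\|<0$. For every $h$ we have $J_h^*(1)\ge h\Lambda(1)\ge0$.

Hence $\{\eta:J_h^*(\eta)<0\}=[0,\eta_h)$. Put $\eta^*=\sup_h\eta_h>0$. The equivalences and the convergence $\eta_h\to\eta^*$ follow from Theorem II.10.

For the rate, note that $J_h^*(\eta_h)\ge0$. For large $h$, apply Lemma II.9 with $\epsilon=(\kappa+1)/(\alpha h)$. Then apply Lemma II.8 with the resulting point for every $i$. We obtain a signal with $\lambda(r)\ge1/h$ whose upper failure frequency is at most $\eta_h+\epsilon/\tau+\kappa/h$. This number is therefore at least $\eta^*$. $\square$

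For the usual single-input loop, the program of [1] already determines $\eta^*$.

**Corollary IV.2.** Suppose that $B$ has one column, $(A,B)$ is controllable, and $(K,A)$ is observable. Suppose also that $A+BK$ is Schur and that $A$ has an eigenvalue of modulus greater than $1$. Then all conclusions of Proposition IV.1 hold, and $\eta_h$ is obtained from (3) as $\varepsilon\downarrow0$. For every $\eta\in(\eta^*,1]$, some periodic attack of ratio $\eta$ produces an exponentially growing trajectory.

*Proof.* A common invariant subspace $W$ of $A_1$ and $A_2$ is invariant under $A$ and $BK$. If $KW=0$, then $W=\{0\}$ by observability. Otherwise $B\in W$, and $W=\mathbb R^n$ by controllability. So the pair is irreducible. Its joint spectral radius exceeds $1$, and the proof of Corollary III.1 gives the first claims.

Let $\eta>\eta^*$. The last paragraph of the proof of Proposition IV.1 gives a signal with $\lambda(r)>0$ and upper failure frequency below $\eta$. Choose finitely many words $d$ whose products span $\mathcal A$.

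The function $T\mapsto\max_d|\operatorname{tr}(A_dT)|$ is a norm on $\mathcal A$. Indeed, if it vanishes at $T$, then $\operatorname{tr}((ST)^k)=0$ for all $S\in\mathcal A$ and $k\ge1$, so every $ST$ is nilpotent. But if $Tx\ne0$, irreducibility gives an $S\in\mathcal A$ with $STx=x$.

Consequently, for a suitable long prefix $w$ of $r$ and one of the words $d$, we have $|\operatorname{tr}A_{wd}|>n$, while the fraction of failures in $wd$ is below $\eta$. The matrix $A_{wd}$ has an eigenvalue outside the closed unit disc. Repeating $wd$ gives the required attack. $\square$

## V. Examples

In the first three examples, mode 2 represents jamming and has ratio $\eta$.

### A) Example 1

The first example of [1] has
$$
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},\qquad K=\begin{bmatrix}-2.9012&-0.9411\end{bmatrix}.
$$
The eigenvalues of $A$ are nonreal and have modulus $\sqrt{1.15}$. So the pair is irreducible and has no neutral node. The ratios certified by (3) therefore converge to $\eta^*$ with error $O(1/h)$.

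The computations reported in [1], which we have not repeated, give $J_{30}<0$ at $\eta=0.6$ and a destabilizing attack at $\eta=0.64$. By Theorem II.10 they imply $0.6<\eta^*\le0.64$ for the full class of attacks, whether or not limiting frequencies exist.

### B) Example 2

We next show that (3) is not exact in general. Let
$$
A_1=\begin{bmatrix}1/16&0\\1&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}4&0\\1&1/2\end{bmatrix}.
$$
The second coordinate axis is the only common invariant line. The chain of $\mathbb R^2$ has scalar gains $(1/16,4)$ in its first phase and $(1/2,1/2)$ in its second. The only other chain consists of the second phase alone. The first phase must respect the ratio $\eta$ by itself, so for every $h$,
$$
J_h^*/h=\max\{6\eta-4,\,-1\}\ln2 .
$$
Hence $\eta^*=2/3$, and $h=1$ already finds this value.

In (3), put mass $1-\eta$ on $(1,\dots,1)$ and mass $\eta$ on $(2,\dots,2)$. Bounding norms below by spectral radii gives $J_h/h\ge(3\eta-1)\ln2$. Thus (3) certifies no ratio $\eta\ge1/3$, for any block length or norm. Replacing $1/16$ by a small positive number, and $1/2$ by a number just below $1$, moves these two thresholds arbitrarily close to $1$ and $0$, respectively.

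### C) Example 3

Now let $0\le\theta\le1/2$ and
$$
A_1=\begin{bmatrix}1/16&1\\0&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}4&1\\0&\theta\end{bmatrix}.
$$
For $\theta=1/2$ these are the transposes of the matrices in Example 2. The first axis is now the only common invariant line.

For $\theta>0$, the two phases occur in the opposite order. Each step in mode 1 contributes at most $-\ln2$, and each step in mode 2 at most $2\ln2$. Both bounds are attained by an unjammed first phase of mass $1-\eta$, followed by a fully jammed second phase. Hence $J_h^*/h=(3\eta-1)\ln2$ and $\eta^*=1/3$.

By Proposition III.2, the threshold for attacks with convergent frequencies is still $2/3$. For $1/3<\eta<2/3$, each diagonal block is stable, and so is the full system under every periodic attack. Nevertheless, some admissible attack produces a positive Lyapunov exponent.

For $\theta=0$, one failure erases the second coordinate permanently. The monitor of $N=\mathbb R^2$ is $C_1=1/2$, $C_2=0$, and $\mathcal H(u,u')=\operatorname{span}\{I,A_1\}$. Minimality selects the eigenvector $x_N=(1,7/16)^{\mathrm T}$ of $A_1$, up to scale. The forest of $N$ has one node, with coefficient $-h\ln2$ on $(1,\dots,1)$ and $-\infty$ on all other blocks. Together with the chain of the first axis, this gives $\eta^*=2/3$.

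The critical ratio thus jumps at $\theta=0$. In particular, no stability test that defines an open set of matrix families can be exact for all families.

### D) Example 4

Finally, the hypothesis on neutral nodes cannot be omitted. Let $A_1$ and $A_2$ be the orthogonal projections onto two lines in the plane at angle $\pi/4$, and let all bounds equal $1/2$. The pair is irreducible and has joint spectral radius $1$.

The Euclidean norm of the state never increases, and each switch multiplies it by $1/\sqrt2$. Admissible signals switch infinitely often, so statement (c) holds. The signal whose runs have lengths $1,1,2,2,3,3,\dots$ is admissible and switches only $O(\sqrt t)$ times up to time $t$. It has $\lambda(r)=0$, so (a) and (b) fail.

## VI. Conclusion

We have shown that multi-phase linear programs determine the worst-case Lyapunov exponent of any finite family of real matrices under long-run activity bounds. The resulting test is necessary and sufficient for exponential convergence under all admissible signals. In the absence of neutral nodes, it is also necessary and sufficient for almost sure asymptotic stability. It needs no limiting frequencies, and it succeeds whenever the test of [1] does.

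Two questions remain open. When a neutral node is present and $\Lambda=0$, our criterion does not decide asymptotic stability. We also have no useful bound on the size of the forests for general singular families.

## Appendix

*Proof of Lemma II.3.* Let $\mathcal S$ be the monoid of all pairs $(C_w,A_w)$, with componentwise multiplication.

(a) The pair $(C_w,A_w)$ lies in some box $G_b\times H_b$. Then $C_wu\in G_bu$, which gives the first claim.

We next show that $\mathcal Z$ is closed under multiplication. The preimage of a box under left or right multiplication by a fixed pair is a box. For $\sigma\in\mathcal S$, the set $\{z:\sigma z\in\mathcal Z\}$ is thus a finite union of boxes containing $\mathcal S$, so it contains $\mathcal Z$. For $z\in\mathcal Z$, the set $\{z':z'z\in\mathcal Z\}$ consequently contains $\mathcal S$, and hence also $\mathcal Z$.

Now let $u'=gu$ and $u''=g'u'$, with $g\in G_b$ and $g'\in G_{b'}$. For $T\in H_b$ and $T'\in H_{b'}$, the pair $(g'g,T'T)$ lies in $\mathcal Z$. Therefore $T'T\in\mathcal H(u,u'')$. Bilinearity gives the stated inclusion, and the empty word gives $I\in\mathcal H(u,u)$.

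(b) Boxes with $G_b=0$ or $H_b=0$ contribute nothing to (4). Fix any other box, and put $k_1=\dim G_b$ and $k_2=\dim H_b$.

The set $\mathcal S\cap(G_b\times H_b)$ is not contained in a finite union of proper sub-boxes. If it were, minimality of $\mathcal Z$ would show that $G_b\times H_b$ is covered by these sub-boxes and by its intersections with the other boxes of $\mathcal Z$. This is impossible, because a real vector space is not a finite union of proper subspaces.

We can therefore choose words $d^1,\dots,d^{k_1+k_2}$ successively, with $(C_{d^i},A_{d^i})\in G_b\times H_b$, subject to two conditions:

- $C_{d^i}$ is outside the span of every set of at most $k_1-1$ earlier matrices $C_{d^{i'}}$.
- $A_{d^i}$ is outside the span of every set of at most $k_2-1$ earlier matrices $A_{d^{i'}}$.

At each stage these conditions exclude only finitely many proper sub-boxes. Any $k_1$ of the matrices $C_{d^i}$ then form a basis of $G_b$, and any $k_2$ of the matrices $A_{d^i}$ form a basis of $H_b$. Let $\mathcal W$ consist of the words chosen for all boxes.

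Suppose that $Fu'\ne0$ and $u'\in G_bu$. The linear map $g\mapsto Fgu$ is nonzero on $G_b$, so it vanishes at no more than $k_1-1$ of the matrices $C_{d^i}$. The products $A_{d^i}$ of the remaining words span $H_b$. Summing over $b$ gives
$$
\mathcal H(u,u')\subseteq\operatorname{span}\{A_d:\ d\in\mathcal W,\ FC_du\ne0\}.
$$
For each subset of $\mathcal W$, fix a linear right inverse of the map $(a_d)\mapsto\sum_da_dA_d$ on its range. There are finitely many subsets, so a single constant $\kappa_1$ bounds all these right inverses. $\square$
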